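\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,booktabs}
\usepackage[round]{natbib}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{\textbf{A One-Pass Proof of the Cost-Aware Learning Bound for Multiple Experiments}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Guo, Honorio and Morgan on learning from $m$ experiments with a total budget $C$. The theorem prescribes a sample size for each experiment and bounds the excess loss of the empirical minimizer by $O(C^{-1/2})$. The usual argument has two stages: concentration around a mean, and symmetrization with a ghost sample to bound that mean. We remove the second stage. Writing $\E X-X$ as the midpoint of $2\E X$ and $-2X$ allows a single pass through the sample to start directly from the Rademacher complexity. The proof is self-contained and recovers the theorem with its exact constants, for both expected and empirical complexities.
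\end{abstract}

\section{Introduction}

One experiment may be unable to separate the true hypothesis from its competitors, while several experiments together can. When samples have different prices in different experiments, the learner must decide how to divide a budget, and needs to know what accuracy that budget buys. \citet{ghm} answered both questions. Their main result (their Theorem~4, with its empirical counterpart, Theorem~5) gives an explicit allocation of a budget $C$ and an excess loss of order $C^{-1/2}$.

Their proof follows the standard route to Rademacher bounds \citep{kol,bm}. The bounded differences inequality \citep{mcd} shows that a supremum is close to its mean. Symmetrization \citep{gz} then bounds the mean: one draws a ghost sample, moves its expectation outside the supremum, exchanges points between the two samples to create random signs, and separates the samples again. This is still the route of recent accounts, such as \citet[Theorem~9.5]{bss}. The shortest version known to us applies each stage once, to the excess loss.

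Here we show that the first stage can do the work of both. The bounded differences inequality is proved by revealing the samples one at a time. We make the same pass, but let the unrevealed samples carry random signs. One line of convexity, inequality~\eqref{key} below, controls each step. The mean of the empirical supremum never appears, so no ghost sample or exchange argument is needed to bound it. Table~\ref{compare} compares the proofs.

Several ingredients are borrowed. The exponential moment iteration is that of \citet{hoe} and \citet{azu}. Potentials that join an observed past to a randomly signed future come from online learning. \citet{rss} analyze one by sequential symmetrization, and \citet{rs16} use one with independent future samples. \citet{rs15} derive tail bounds from pathwise regret inequalities. The midpoint split is the familiar device behind $\E|X-\E X|^p\le 2^p\E|X|^p$. Optimizing an allocation by Cauchy--Schwarz is classical in stratified sampling \citep{stu,coc}. Our contribution is to use the midpoint split inside the concentration step, which to our knowledge is new. Our intermediate bounds have slightly better constants than those of \citet{ghm}, but the standard route can reach these constants too.

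\begin{table}[t]
\caption{Components of the Proofs of the Main Theorem}
\label{compare}
\centering\small
\begin{tabular}{llll}
\toprule
 & Guo et al. & Shortest standard route & This paper\\
\midrule
Concentration arguments & two, with a union bound & one & one\\
Ghost sample and exchange & yes & yes & no\\
Allocation & Lagrange duality & Cauchy--Schwarz & Cauchy--Schwarz\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

The setting is that of \citet{ghm}. Each hypothesis $h\in\F$ is identified with its loss function, which takes values in $[0,1]$. Experiment $j\in\{1,\dots,m\}$ has a distribution $\mathcal D_j$ and a per-sample cost $c_j>0$. It yields a dataset $S_j=(z_{j,1},\dots,z_{j,n_j})$ drawn from $\mathcal D_j$. All samples are independent, and their numbers obey
\begin{equation}
\label{budget}
\sum_{j=1}^m c_jn_j\le C.
\end{equation}
The combined expected and empirical losses are
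\[
\E_{\mathcal D_1^m}[h]=\frac1m\sum_{j=1}^m\E_{z\sim\mathcal D_j}[h(z)],
\qquad
\hat\E_{S_1^m}[h]=\frac1m\sum_{j=1}^m\frac1{n_j}\sum_{i=1}^{n_j}h(z_{j,i}).
\]
The true hypothesis $h^*$ belongs to every set $\mathcal H_j^*=\argmin_{h\in\F}\E_{z\sim\mathcal D_j}[h(z)]$. The learner returns a minimizer $\hat h$ of $\hat\E_{S_1^m}$ over $\F$. We wish to bound $d_m(\hat h,h^*)$, where
\[
d_m(h,h')=\E_{\mathcal D_1^m}[h]-\E_{\mathcal D_1^m}[h'].
\]
Throughout, $\delta\in(0,1)$, and the $\sigma$'s are independent uniform signs, independent of the data. As usual, suprema over $\F$ are assumed to be measurable.

\section{Results}

The theorems are numbered as in \citet{ghm}. The main one is Theorem~\ref{main}, whose proof uses only the two lemmas below and Theorem~\ref{expected}. For completeness, we begin with identifiability.

\begin{theorem}
\label{ident}
$h^*\in\argmin_{h\in\F}\E_{\mathcal D_1^m}[h]=\mathcal H_1^*\cap\dots\cap\mathcal H_m^*$.
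\end{theorem}

\begin{proof}
The number $d_m(h,h^*)$ is an average of $m$ nonnegative terms, and the $j$th term vanishes exactly when $h\in\mathcal H_j^*$.
\end{proof}

We turn to sample complexity. The empirical and expected Rademacher complexities of experiment $j$ are
\[
\hat\Re_{S_j}(\F)=\E_\sigma\sup_{h\in\F}\frac1{n_j}\sum_{i=1}^{n_j}\sigma_i h(z_{j,i}),
\qquad
\Re_{n_j}(\F)=\E\,\hat\Re_{S_j}(\F).
\]
The first lemma is the classical scalar bound of \citet{hoe}.

\begin{lemma}
\label{scalar}
If $|Y|\le w$, then $\E e^{\lambda(Y-\E Y)}\le e^{\lambda^2w^2/2}$ for all $\lambda>0$.
\end{lemma}

\begin{proof}
The logarithm $\psi(\lambda)$ of the left side has $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $Y$ under the probability density proportional to $e^{\lambda Y}$, so $\psi''\le w^2$. Integrate twice.
\end{proof}

The next proof contains the simplification. For a function $x:\F\to\mathbb R$, write $\sup x=\sup_{h\in\F}x(h)$.

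\begin{lemma}
\label{pass}
Let $z_1,\dots,z_N$ be independent. Let $X_k:\F\to[-w_k,w_k]$ be a random function determined by $z_k$, where $w_k>0$ is a constant. Put $\mu_k(h)=\E X_k(h)$ and $V=\sum_kw_k^2$. With probability at least $1-\delta$,
\[
\sup\sum_{k=1}^N(\mu_k-X_k)\le 2\,\E\sup\sum_{k=1}^N\sigma_kX_k+\sqrt{2V\log\frac1\delta}.
\]
\end{lemma}

\begin{proof}
For $0\le k\le N$, let
\[
U_k=\E\bigg[\sup\Big(\sum_{i\le k}(\mu_i-X_i)+\sum_{i>k}2\sigma_iX_i\Big)\,\bigg|\,z_1,\dots,z_k\bigg].
\]
The desired inequality is $U_N\le U_0+t$, where $t=\sqrt{2V\log(1/\delta)}$.

Fix $z_1,\dots,z_{k-1}$, and let $\E_k$ denote the average over $z_k$. Let $G(x)$ be the expression for $U_k$ with its $k$th summand replaced by a fixed bounded function $x$. By independence, $G$ does not depend on $z_k$, and
\[
U_k=G(\mu_k-X_k),\qquad U_{k-1}=\tfrac12\E_kG(2X_k)+\tfrac12\E_kG(-2X_k).
\]
Now $\mu_k-X_k=\frac12\E_k[2X_k]+\frac12(-2X_k)$, and the supremum of an average is at most the average of the suprema. Hence
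\begin{equation}
\label{key}
U_k\le\tfrac12\E_kG(2X_k)+\tfrac12G(-2X_k)=U_{k-1}+Y_k-\E_kY_k,
\end{equation}
where $Y_k=\frac12\big(G(-2X_k)-G(0)\big)$. Adding $-2X_k$ moves a supremum by at most $2w_k$, so $|Y_k|\le w_k$.

For $\lambda>0$, Lemma~\ref{scalar} now gives $\E_ke^{\lambda U_k}\le e^{\lambda U_{k-1}+\lambda^2w_k^2/2}$. Iterating yields $\E e^{\lambda(U_N-U_0)}\le e^{\lambda^2V/2}$. By Markov's inequality with $\lambda=t/V$, we get $\mathbb P[U_N>U_0+t]\le e^{-t^2/(2V)}=\delta$.
\end{proof}

Applying Lemma~\ref{pass} to the excess losses $h-h^*$ gives a bound for arbitrary sample sizes.

\begin{theorem}
\label{expected}
With probability at least $1-\delta$,
\[
d_m(\hat h,h^*)\le\frac2m\sum_{j=1}^m\Re_{n_j}(\F)+\frac1m\sqrt{2\log\frac1\delta\sum_{j=1}^m\frac1{n_j}}.
\]
\end{theorem}

(See Appendix~\ref{app:expected} for the proof.)

The same pass, with one more term in $U_k$, gives a bound that depends only on the data.

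\begin{theorem}
\label{empirical}
With probability at least $1-\delta$,
\[
d_m(\hat h,h^*)\le\frac2m\sum_{j=1}^m\hat\Re_{S_j}(\F)+\frac1m\sqrt{18\log\frac1\delta\sum_{j=1}^m\frac1{n_j}}.
\]
\end{theorem}

(See Appendix~\ref{app:empirical} for the proof.)

These imply the corresponding theorems of \citet{ghm}, which have $4/m$ in place of $2/m$, and $\log(2/\delta)$ and $\log(3/\delta)$, respectively, in place of $\log(1/\delta)$.

It remains to spend the budget. Given constants $a_j\ge0$ and $L>0$, set
\begin{equation}
\label{allocation}
\gamma_j=16a_j^2+L,\qquad
\Gamma=\sum_{j=1}^m\sqrt{\gamma_jc_j},\qquad
n_j=\frac C\Gamma\sqrt{\frac{\gamma_j}{c_j}}.
\end{equation}
As in the original statement, these $n_j$ are treated as integers. If they are merely at least $1$, one can round them down and impose the complexity assumption at the rounded sizes. This respects the budget and multiplies the bounds below by at most $\sqrt2$, since $\lfloor n_j\rfloor\ge n_j/2$.

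\begin{theorem}[Guo, Honorio and Morgan]
\label{main}
Let $L=2\log\frac2\delta$. The allocation \eqref{allocation} minimizes $\sum_j\gamma_j/n_j$ subject to \eqref{budget}. If $\Re_{n_j}(\F)\le a_j/\sqrt{n_j}$ for all $j$, then with probability at least $1-\delta$,
\begin{align}
d_m(\hat h,h^*)
&\le\frac{\sqrt\Gamma}{m\sqrt C}\Bigg[\sum_{j=1}^m4a_j\sqrt[4]{\frac{c_j}{\gamma_j}}+\sqrt{L\sum_{j=1}^m\sqrt{\frac{c_j}{\gamma_j}}}\,\Bigg]\label{first}\\
&\le\frac{\sqrt{m+1}}{m\sqrt C}\sum_{j=1}^m\sqrt{16a_j^2c_j+Lc_j}.\label{second}
\end{align}
\end{theorem}

(See Appendix~\ref{app:main} for the proof.)

\begin{theorem}[Guo, Honorio and Morgan]
\label{mainemp}
Let $L=18\log\frac3\delta$. The allocation \eqref{allocation} again minimizes $\sum_j\gamma_j/n_j$ subject to \eqref{budget}. Outside an event of probability at most $\delta$, the bounds \eqref{first} and \eqref{second} hold whenever $\hat\Re_{S_j}(\F)\le a_j/\sqrt{n_j}$ for all $j$.
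\end{theorem}

\begin{proof}
In Appendix~\ref{app:main}, use Theorem~\ref{empirical} instead of Theorem~\ref{expected}. The algebra there is valid for every $L>0$.
\end{proof}

\section{Examples}

We record two consequences. Neither is used in the proofs.

\subsection{The Gap Between Training and Generalization Error}

Apply Lemma~\ref{pass} to $X_{j,i}(h)=\pm\big(h(z_{j,i})-\frac12\big)/(mn_j)$, with $w_{j,i}=1/(2mn_j)$ and failure probability $\delta/2$ for each sign. Bounding the Rademacher term as in \eqref{split} below, we find that with probability at least $1-\delta$,
\[
\sup_{h\in\F}\big|\E_{\mathcal D_1^m}[h]-\hat\E_{S_1^m}[h]\big|
\le\frac2m\sum_{j=1}^m\Re_{n_j}(\F)+\frac1m\sqrt{\frac12\log\frac2\delta\sum_{j=1}^m\frac1{n_j}}.
\]
Under the assumptions of Theorem~\ref{main}, this is at most half of \eqref{first}. Thus the uniform convergence rate $O(C^{-1/2})$ of \citet{ghm} is also recovered.

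\subsection{Linear Predictors}

Let $h(x,y)=\ell(y,v^Tx)$ with $\|v\|_2\le W$, where $\ell$ takes values in $[0,1]$ and is $1$-Lipschitz in its second argument. Suppose that $\|x\|_2\le r_j$ in experiment $j$. Then $\hat\Re_{S_j}(\F)\le r_jW/\sqrt{n_j}$ for every dataset \citep{lt,kst}. Theorem~\ref{main} applies with $a_j=r_jW$, so with probability at least $1-\delta$,
\[
d_m(\hat h,h^*)\le\frac{\sqrt{m+1}}{m\sqrt C}\sum_{j=1}^m\sqrt{16r_j^2W^2c_j+2c_j\log\frac2\delta}.
\]
The other applications in \citet{ghm} differ only in the values of $a_j$.

\section{Concluding Remarks}

The two halves of the midpoint in \eqref{key} have different roles. Given the past, the half containing $2X_k$ is averaged and does not fluctuate. The half containing $-2X_k$ does fluctuate, but its weight $\frac12$ cancels the doubling. The Rademacher term therefore acquires its usual factor $2$ while the deviation term loses nothing. Boundedness serves only to control the scalar $Y_k$, so a natural next step is to try other scalar estimates in place of Lemma~\ref{scalar} for unbounded losses.

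\appendix
\section{Detailed Proofs}

\subsection{Proof of Theorem~\ref{expected}}
\label{app:expected}

\begin{proof}
List the samples in any fixed order, and apply Lemma~\ref{pass} with
\[
X_{j,i}(h)=\frac{h(z_{j,i})-h^*(z_{j,i})}{mn_j},\qquad
w_{j,i}=\frac1{mn_j},\qquad
V=\frac1{m^2}\sum_{j=1}^m\frac1{n_j}.
\]
Since $\sum_{j,i}\mu_{j,i}(h)=d_m(h,h^*)$ and $\sum_{j,i}X_{j,i}(\hat h)\le0$, the left side of the lemma is at least $d_m(\hat h,h^*)$. On the right side, the terms $\sigma_{j,i}h^*(z_{j,i})$ do not depend on $h$ and have mean zero, so they drop out. Taking a separate supremum for each experiment gives
\begin{equation}
\label{split}
\E\sup\sum_{j,i}\sigma_{j,i}X_{j,i}\le\frac1m\sum_{j=1}^m\Re_{n_j}(\F),
\end{equation}
and the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{empirical}}
\label{app:empirical}

\begin{proof}
Keep the functions of Appendix~\ref{app:expected}, indexed by $k=1,\dots,N$, and take $U_k$ and $Y_k$ from the proof of Lemma~\ref{pass}. Put
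\[
B=\frac1m\sum_{j=1}^m\hat\Re_{S_j}(\F),\qquad B_k=\E[B\mid z_1,\dots,z_k].
\]
Changing $z_k$ moves $B$, and hence $B_k$, by at most $w_k$. As $B_{k-1}=\E_kB_k$, we have $|B_k-B_{k-1}|\le w_k$. Set $U_k'=U_k-2B_k$ and $Y_k'=Y_k-2(B_k-B_{k-1})$. Then \eqref{key} becomes
\[
U_k'\le U_{k-1}'+Y_k'-\E_kY_k',\qquad |Y_k'|\le3w_k.
\]
The last paragraph of the proof of Lemma~\ref{pass}, with $9V$ in place of $V$, shows that $U_N'\le U_0'+\sqrt{18V\log(1/\delta)}$ with probability at least $1-\delta$. Finally, $U_N'\ge d_m(\hat h,h^*)-2B$, and $U_0'\le0$ by \eqref{split}.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}
\label{app:main}

\begin{proof}
For any positive sample sizes satisfying \eqref{budget}, Cauchy--Schwarz gives
\[
\Gamma^2\le\Big(\sum_{j=1}^mc_jn_j\Big)\Big(\sum_{j=1}^m\frac{\gamma_j}{n_j}\Big)\le C\sum_{j=1}^m\frac{\gamma_j}{n_j}.
\]
The allocation \eqref{allocation} has $\sum_jc_jn_j=C$ and $\sum_j\gamma_j/n_j=\Gamma^2/C$, so it is a minimizer. By Theorem~\ref{expected}, followed by Cauchy--Schwarz on $m+1$ terms, with probability at least $1-\delta$,
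\[
d_m(\hat h,h^*)
\le\frac1m\Bigg[\sum_{j=1}^m\frac{4a_j}{\sqrt{n_j}}+\sqrt{L\sum_{j=1}^m\frac1{n_j}}\,\Bigg]
\le\frac{\sqrt{m+1}}m\sqrt{\sum_{j=1}^m\frac{\gamma_j}{n_j}}.
\]
Substituting $1/n_j=(\Gamma/C)\sqrt{c_j/\gamma_j}$ turns these two bounds into \eqref{first} and \eqref{second}.
\end{proof}

\end{document}
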